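\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\hil}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\bT}{\mathbb T}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bC}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dm}{\,\mathrm dm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\CAR}{CAR}

\title{A necessary and sufficient condition for the super-exponential distinguishability of translation-invariant fermionic quasi-free states}
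\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlations between the samples can make both error probabilities of binary quantum state discrimination vanish faster than exponentially. Bunth, Mar\'oti, Mosonyi and Zimbor\'as proved the bound $e^{-cn\log n}$ for translation-invariant and gauge-invariant quasi-free states of a fermionic chain whose symbols $q$ and $r$ equal $0$ and $1$ on a common interval.

Here we determine exactly when such states are super-exponentially distinguishable. For arbitrary measurable symbols, in any lattice dimension and with any finite number of modes per site, this happens if and only if $\int\log(1-\|q-r\|)=-\infty$. For composite hypotheses it happens if and only if the integral diverges for every pair from the weak$^*$ closures of the two sets of symbols. In particular, the interval can be replaced by any set of positive measure, which answers a question of the above authors.

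For the chain with one mode per site we also find all super-exponential speeds, up to constant factors in the exponent. Apart from the trivial case of the vacuum versus the filled state, a super-exponentially small optimal error is $\exp(-\Theta(n\psi(n)))$, where $\psi$ is an unbounded non-decreasing concave function given by a variational formula. Conversely, every such $\psi$ occurs for a pair of pure states with invertible local densities. With two modes per site, pure states with invertible local densities can be distinguished faster than any prescribed speed.
\end{abstract}

\section{Introduction}

In binary state discrimination one has to decide, by a measurement, which of two hypotheses about the state of a quantum system is true. Either hypothesis may be rejected by mistake, and one asks how fast the two error probabilities can tend to zero as the size of the sample grows. For independent copies of two non-orthogonal finite-dimensional states, the two errors cannot both decay faster than exponentially, and the trade-off between their exponents is the quantum Hoeffding bound \cite{ANSV,Hayashi,Nagaoka}.

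A standard model of correlated samples is a block of $n$ consecutive sites of a fermionic chain in a translation-invariant and gauge-invariant quasi-free state. With one mode per site, such a state is given by its symbol, a measurable function from the circle to $[0,1]$. If the two symbols $q$ and $r$ stay away from $0$ and $1$, then the error exponents are finite and were computed in \cite{MHOF}. Bunth, Mar\'oti, Mosonyi and Zimbor\'as \cite{BMMZ} discovered that the picture changes when $q=0$ and $r=1$ on an interval. Both errors can then be made at most $e^{-cn\log n}$, also for composite hypotheses sharing the interval, even though all local densities may be invertible. Mar\'oti-Zareczky and Mosonyi \cite{MM} recently obtained the same bound for several modes per site. They assume that on some interval the matrix-valued symbols are Lipschitz continuous, $qr=0$ and $r$ is a non-zero projection, or that the analogous condition holds for holes.

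Both results give sufficient conditions only. Three questions were left open in \cite{BMMZ}: whether the interval can be replaced by a measurable set of positive measure, what the optimal speed is, and whether there is any bound on the speed for general translation-invariant states of a spin chain.

Our main result is a necessary and sufficient condition. In any lattice dimension, with any finite number of modes per site, and with no regularity assumption, the states with symbols $q$ and $r$ are super-exponentially distinguishable if and only if
\[
\int\log\big(1-\|q(x)-r(x)\|\big)\,\mathrm dx=-\infty .
\]
Two arbitrary sets of such states are super-exponentially distinguishable if and only if this holds for all pairs from the weak$^*$ closures of the two sets of symbols. Thus the first question has a positive answer. The criterion also shows that a set on which $q=0$ and $r=1$ is not needed at all.

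We then study the speed on the chain with one mode per site. For a measurable set $B$ of momenta, of neither zero nor full measure, we test all states in which the modes in $B$ are empty against all states in which they are filled; these states need not be quasi-free. Up to a factor $e^{O(n)}$, the optimal error is the square root of the Toeplitz determinant of $\one_{B^c}$. For arbitrary sets of symbols we determine the logarithm of the optimal error up to a factor $8$ and an additive term $O(n)$. We deduce that, up to constant factors and apart from one trivial case, the super-exponential speeds that occur are precisely the sequences $n\psi(n)$ with $\psi$ unbounded, non-decreasing and concave. In particular, the bound $e^{-cn\log n}$ does not extend to measurable sets. Finally, an example with two modes per site shows that the third question has a negative answer.

The proofs reduce the problem to Toeplitz determinants with non-negative symbols, and the criterion then comes from Szeg\H o's theorem. There is earlier work on such determinants when the Szeg\H o integral diverges. Widom \cite{Widom} treated symbols supported on an arc. Finski \cite{Finski} described the exponentially small eigenvalues for measurable symbols. Borichev, Kononova and Sodin \cite{BKS} gave two-sided estimates of ratios of consecutive determinants for weights with sufficiently regular deep zeros, and the weights in our Lemma \ref{lemma:weight} are step-function relatives of theirs. To handle arbitrary weights we use Dyson's Coulomb gas picture (see \cite{DIK}) and the associated mean-field free energy, a functional familiar from circular ensembles at high temperature \cite{HL}.

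Section \ref{sec:prelim} fixes the notation and lists the known facts that we use. The criterion is proved in Section \ref{sec:main}, and the results on the speed in Section \ref{sec:speed}. Appendix \ref{sec:app} compares Toeplitz determinants with the free energy.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quasi-free states on a lattice}

We refer to \cite{BMMZ,PS} for the material of this subsection. The algebra $\CAR(\hil)$ over a Hilbert space $\hil$ is generated by operators $a(\varphi)$, anti-linear in $\varphi\in\hil$, with $\{a(\varphi),a(\varphi')\}=0$ and $\{a(\varphi),a(\varphi')^*\}=\langle\varphi,\varphi'\rangle I$. One has $\|a(\varphi)\|=\|\varphi\|$. An operator $0\le Q\le I$ on $\hil$ defines the gauge-invariant quasi-free state
\[
\omega_Q\big(a(\varphi_1)^*\cdots a(\varphi_k)^*a(\varphi'_l)\cdots a(\varphi'_1)\big)=\delta_{kl}\det\big[\langle\varphi_i',Q\varphi_j\rangle\big]_{i,j},
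\]
which is pure if and only if $Q$ is a projection.

Let $\dim\hil=N<\infty$. Then $\CAR(\hil)$ is the algebra of all operators on the $2^N$-dimensional Fock space. For an orthonormal basis $e_1,\dots,e_N$ of $\hil$, the operators
\begin{equation}\label{Pi}
\Pi_S:=\prod_{k\in S}a(e_k)^*a(e_k)\prod_{k\notin S}a(e_k)a(e_k)^*,\qquad S\subseteq\{1,\dots,N\},
\end{equation}
are rank-one projections with sum $I$. If $Qe_k=q_ke_k$, then the density operator of $\omega_Q$ is
\begin{equation}\label{density}
\rho_Q=\sum_S\Big(\prod_{k\in S}q_k\prod_{k\notin S}(1-q_k)\Big)\Pi_S .
\end{equation}
It is invertible if and only if $0<Q<I$. For $Q<I$ we have $\rho_Q=\det(I-Q)\,\Gamma\big(Q(I-Q)^{-1}\big)$, where $\Gamma(A):=\bigoplus_kA^{\wedge k}$ is multiplicative and $\Tr\Gamma(A)=\det(I+A)$. Hence, first for $Q,R<I$ and then in general by continuity,
\begin{equation}\label{overlap}
\Tr\rho_Q^s\rho_R^s=\det\big(Q^sR^s+(I-Q)^s(I-R)^s\big),\qquad s>0.
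\end{equation}

For the lattice $\bZ^\nu$ with $d$ modes per site, $\hil=\ell^2(\bZ^\nu)\otimes\bC^d$. We identify this space with $L^2(\bT^\nu,m;\bC^d)$ by the Fourier transformation, where $\bT=\mathbb R/2\pi\bZ$ and $m$ is the normalized Lebesgue measure. The modes in the cube $\{0,\dots,n-1\}^\nu$ span a subspace $\hil_n$ of dimension $dn^\nu$. For a bounded measurable $d\times d$ matrix function $w$ on $\bT^\nu$, let $M_n(w)$ be the compression to $\hil_n$ of multiplication by $w$.

A \emph{symbol} is such a function $q$ with $0\le q\le I$, considered up to null sets. Multiplication by $q$ defines a translation-invariant quasi-free state $\omega_q$. Its restriction to $\CAR(\hil_n)$ has the density $\rho_{Q_n}$, where $Q_n:=M_n(q)$; we call these the \emph{local densities}. If $d=\nu=1$ and $q$ is neither the constant $0$ nor the constant $1$, then they are all invertible \cite[Corollary II.2]{BMMZ}.

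We give the set of all symbols the weak$^*$ topology of $L^\infty$. It is then compact and metrizable, and convergence means convergence of every Fourier coefficient. The closure of a set $\cQ$ of symbols is denoted by $\overline{\cQ}$, and we put $\Omega_{\cQ}:=\{\omega_q:q\in\cQ\}$.

\subsection{Error probabilities}

Let $\Omega_0,\Omega_1$ be non-empty sets of states on $\CAR(\hil)$. A \emph{test} on the cube of side $n$ is an operator $T\in\CAR(\hil_n)$ with $0\le T\le I$, corresponding to the acceptance of $\Omega_0$. The optimal sum of the two worst-case error probabilities is
\begin{equation}\label{error}
\eps_n(\Omega_0,\Omega_1):=\min_T\Big\{\sup_{\omega\in\Omega_0}\omega(I-T)+\sup_{\omega\in\Omega_1}\omega(T)\Big\}.
\end{equation}

\begin{defin}
$\Omega_0$ and $\Omega_1$ are \emph{super-exponentially distinguishable} if
\[
-n^{-\nu}\log\eps_n(\Omega_0,\Omega_1)\to+\infty\qquad(n\to\infty).
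\]
\end{defin}

For $d=\nu=1$ this is the notion of \cite{BMMZ}. For gauge-invariant states, even projective tests suffice. Indeed, averaging $T$ over the gauge group does not change the errors, and replacing the result by its spectral projection for $[1/2,1]$ at most doubles them. For $\nu=1$ the Jordan--Wigner transformation turns $\omega_q$ into a translation-invariant state of the spin chain with single-site space $(\bC^2)^{\otimes d}$, with the same local densities; see \cite[Section II B]{BMMZ}.

We write $x_n\asymp y_n$ if $x_n/y_n$ stays between two positive constants for all large $n$.

\subsection{Toeplitz determinants}

For a bounded measurable matrix function $w\ge0$ put
\[
D_n(w):=\det M_n(w),\qquad \Lambda_n(w):=-\log D_n(w)\in(-\infty,+\infty].
\]
We use two matrix inequalities \cite[Section 7.8]{HJ}. By \emph{Fischer's inequality}, the determinant of a positive semi-definite block matrix is at most the product of the determinants of its diagonal blocks. By the \emph{Ostrowski--Taussky inequality}, $|\det G|\ge\det\frac12(G+G^*)$ whenever $G+G^*\ge0$.

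The Szeg\H o limit theorem for multilevel block Toeplitz matrices \cite{Tilli} states that $n^{-\nu}\Tr F(M_n(w))\to\int\Tr F(w)\dm$ for bounded Hermitian $w$ and continuous $F$. It implies that for every bounded $w\ge 0$,
\begin{equation}\label{szego}
\lim_{n\to\infty}n^{-\nu}\Lambda_n(w)=-\int\log\det w\dm\in(-\infty,+\infty].
\end{equation}
Indeed, the lower bound follows from $\Lambda_n(w)\ge\Lambda_n(w+\delta I)$ by letting $n\to\infty$ and then $\delta\downarrow0$. The upper bound holds for each $n$: take the trace in the operator Jensen inequality $\log M_n(w+\delta I)\ge M_n(\log(w+\delta I))$, and let $\delta\downarrow0$.

For $d=\nu=1$ we need two more classical facts \cite{Simon,DIK}. The first is Heine's formula
\begin{equation}\label{heine}
D_n(w)=\frac1{n!}\int_{\bT^n}\prod_{j<k}|e^{ix_j}-e^{ix_k}|^2\prod_{k=1}^nw(x_k)\dm(x_1)\cdots\mathrm dm(x_n).
\end{equation}
The second is that for a real trigonometric polynomial $\phi$, with Fourier coefficients $\hat\phi(k)$,
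\begin{equation}\label{strong}
\log D_n(e^\phi)\le n\hat\phi(0)+[\phi]^2,\qquad\text{where}\quad[\phi]^2:=\sum_{k\ge1}k|\hat\phi(k)|^2.
\end{equation}
This holds because $\log D_n(e^\phi)-n\hat\phi(0)$ is non-decreasing in $n$, and tends to $[\phi]^2$ by the strong Szeg\H o theorem.

\section{A criterion for super-exponential distinguishability}\label{sec:main}

This section is devoted to our main theorem.

\begin{thm}\label{thm:main}
Let $d,\nu\ge1$, and let $\cQ$ and $\cR$ be non-empty sets of $d\times d$ symbols on $\bT^\nu$. Then $\Omega_{\cQ}$ and $\Omega_{\cR}$ are super-exponentially distinguishable if and only if
\begin{equation}\label{criterion}
\int_{\bT^\nu}\log\big(1-\|q(x)-r(x)\|\big)\dm(x)=-\infty\qquad\text{for all }q\in\overline{\cQ},\ r\in\overline{\cR}.
\end{equation}
\end{thm}

We will derive it from the quantitative Theorem \ref{thm:detailed}. The idea is that factors exponential in the volume do not matter on the super-exponential scale, and the dimension of the Fock space is such a factor. We may therefore replace the error probability by the overlap $\Tr\rho\sigma$. The overlap is bilinear, which takes care of composite hypotheses (Lemma \ref{lemma:general}). For quasi-free states it is the determinant of a non-Hermitian matrix, which can be enclosed between two powers of a product of positive Toeplitz determinants (Lemma \ref{lemma:det}). It remains to make Szeg\H o's theorem uniform over the hypotheses (Lemma \ref{lemma:uniform}).

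\begin{lemma}\label{lemma:general}
Let $\mathcal S_0,\mathcal S_1$ be non-empty sets of density operators on a $K$-dimensional Hilbert space, and let $\eps$ be their optimal error, defined as in \eqref{error}. With $\kappa:=\sup\{\Tr\rho\sigma:\rho\in\mathcal S_0,\ \sigma\in\mathcal S_1\}$,
\[
\kappa/2\le\eps\le\sqrt{K\kappa}.
\]
\end{lemma}

\begin{proof}
For a test $T$ and densities $\rho,\sigma$, put $\alpha:=\Tr\rho(I-T)$ and $\beta:=\Tr\sigma T$. Inserting $I=(I-T)+T$, we get
\[
\sqrt{\Tr\rho\sigma}=\|\rho^{1/2}\sigma^{1/2}\|_2\le\|\rho^{1/2}(I-T)\|_2+\|T\sigma^{1/2}\|_2\le\sqrt\alpha+\sqrt\beta\le\sqrt{2(\alpha+\beta)}.
\]
This gives the lower bound.

By the minimax theorem, there are $\rho$ and $\sigma$ in the closed convex hulls of $\mathcal S_0$ and $\mathcal S_1$ such that $\eps=\min_T\{\Tr\rho(I-T)+\Tr\sigma T\}=1-\frac12\|\rho-\sigma\|_1$. The Powers--St\o rmer inequality $\|\rho^{1/2}-\sigma^{1/2}\|_2^2\le\|\rho-\sigma\|_1$ \cite{PS} and the Cauchy--Schwarz inequality give
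\begin{equation}\label{PS}
\eps\le\Tr\rho^{1/2}\sigma^{1/2}\le\sqrt{K\Tr\rho\sigma}.
\end{equation}
Finally, $\Tr\rho\sigma\le\kappa$ by bilinearity and continuity.
\end{proof}

\begin{lemma}\label{lemma:det}
Let $0\le Q,R\le I$ act on an $N$-dimensional Hilbert space, and let $X:=Q-R$. Then
\[
2^{-N}\det(I-X^2)\le\Tr\rho_Q\rho_R\le\Tr\rho_Q^{1/2}\rho_R^{1/2}\le\det(I-X^2)^{1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{overlap}, $\Tr\rho_Q\rho_R=|\det G|$ with $G:=QR+(I-Q)(I-R)$. Expanding both sides shows that
\[
G+G^*=I-X^2+(I-Q-R)^2 .
\]
Hence $G+G^*\ge I-X^2\ge0$, and the first inequality follows from the Ostrowski--Taussky inequality. The second holds because $\rho\le\rho^{1/2}$ for every density operator.

For the third we use the purification of \cite{PS}. Consider the $2N\times N$ isometries
\[
V_Q:=\begin{bmatrix}Q^{1/2}\\(I-Q)^{1/2}\end{bmatrix},\qquad V_R:=\begin{bmatrix}R^{1/2}\\(I-R)^{1/2}\end{bmatrix}.
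\]
By \eqref{overlap}, $\Tr\rho_Q^{1/2}\rho_R^{1/2}=|\det V_R^*V_Q|$. Choose $W$ so that $U:=[V_R\ \ W]$ is unitary, and put $Z:=[V_Q\ \ W]$. The matrix $U^*Z$ is block triangular with diagonal blocks $V_R^*V_Q$ and $I$, so $|\det Z|=|\det V_R^*V_Q|$. On the other hand,
\[
ZZ^*=V_QV_Q^*+I-V_RV_R^*
\]
has diagonal blocks $I+X$ and $I-X$. Fischer's inequality gives $|\det Z|^2\le\det(I-X^2)$.
\end{proof}

For symbols $q,r$, with $Q_n=M_n(q)$ and $R_n=M_n(r)$, define the following quantities in $[0,+\infty]$:
\begin{align}
L_n(q,r)&:=-\log\det\big(I-(Q_n-R_n)^2\big)=\Lambda_n(I+q-r)+\Lambda_n(I-q+r),\label{Ln}\\
J(q,r)&:=-\int\log\det\big(I-(q-r)^2\big)\dm.\notag
\end{align}
By \eqref{szego}, $n^{-\nu}L_n(q,r)\to J(q,r)$. For sets of symbols, let $L_n(\cQ,\cR):=\inf_{q\in\cQ,\,r\in\cR}L_n(q,r)$.

\begin{lemma}\label{lemma:uniform}
For all non-empty sets of symbols $\cQ,\cR$,
\[
\lim_{n\to\infty}n^{-\nu}L_n(\cQ,\cR)=\min_{q\in\overline{\cQ},\ r\in\overline{\cR}}J(q,r)=:J(\cQ,\cR).
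\]
\end{lemma}

\begin{proof}
The set $\mathcal K:=\overline{\cQ}\times\overline{\cR}$ is compact. The function $L_n$ is continuous with values in $[0,+\infty]$, because $e^{-L_n}$ is a polynomial in finitely many Fourier coefficients. Hence $L_n(\cQ,\cR)=\min_{\mathcal K}L_n$.

For $k\le n$, divide the cube of side $n$ into $\lfloor n/k\rfloor^\nu$ translates of the cube of side $k$ and a remainder. Apply Fischer's inequality to the two matrices $I\pm(Q_n-R_n)$, and multiply the results. The remainder contributes $\det(I-Y^2)\le1$, where $Y$ is a compression of $Q_n-R_n$. Therefore
\begin{equation}\label{superadd}
L_n(q,r)\ge\lfloor n/k\rfloor^\nu L_k(q,r).
\end{equation}

In particular, the continuous functions $g_j:=2^{-j\nu}L_{2^j}$ increase pointwise to $J$. Let $\gamma:=\lim_j\min_{\mathcal K}g_j\in[0,+\infty]$. The sets $\{g_j\le\gamma\}\subseteq\mathcal K$ are non-empty, compact and nested. They have a common point $(q_0,r_0)$, and $J(q_0,r_0)\le\gamma$. Using \eqref{superadd} with $k=2^j$ for the first inequality below, we obtain
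\[
\gamma\le\liminf_n n^{-\nu}\min_{\mathcal K}L_n\le\limsup_n n^{-\nu}\min_{\mathcal K}L_n\le\inf_{\mathcal K}J\le J(q_0,r_0)\le\gamma.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:detailed}
Let $\cQ,\cR$ be non-empty sets of $d\times d$ symbols on $\bT^\nu$, and let $\eps_n:=\eps_n(\Omega_{\cQ},\Omega_{\cR})$. For every $n\ge1$,
\begin{equation}\label{two-sided}
\tfrac14L_n(\cQ,\cR)-\tfrac12dn^\nu\log2\ \le\ -\log\eps_n\ \le\ L_n(\cQ,\cR)+(dn^\nu+1)\log2 .
\end{equation}
Consequently, all limit points of $-n^{-\nu}\log\eps_n$ lie between $\frac14J(\cQ,\cR)-\frac d2\log2$ and $J(\cQ,\cR)+d\log2$. If $\cQ=\{q\}$ and $\cR=\{r\}$, then also $-\log\eps_n\ge\frac12L_n(q,r)$.
\end{thm}

\begin{proof}
Let $N:=dn^\nu$. By Lemma \ref{lemma:det}, the supremum $\kappa$ of the overlaps of the local densities satisfies
\[
2^{-N}e^{-L_n(\cQ,\cR)}\le\kappa\le e^{-L_n(\cQ,\cR)/2}.
\]
Lemma \ref{lemma:general} with $K=2^N$ gives \eqref{two-sided}, and Lemma \ref{lemma:uniform} gives the statement on the limit points. The last assertion follows from the first inequality in \eqref{PS} and the last inequality in Lemma \ref{lemma:det}.
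\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:detailed}, super-exponential distinguishability is equivalent to $J(q,r)=+\infty$ for all $q\in\overline{\cQ}$ and $r\in\overline{\cR}$. This is equivalent to \eqref{criterion}, since every Hermitian $d\times d$ contraction $X$ satisfies $(1-\|X\|)^d\le\det(I-X^2)\le2(1-\|X\|)$.
\end{proof}

\begin{cor}\label{cor:sets}
In any lattice dimension, each of the following implies super-exponential distinguishability.
\begin{enumerate}
\item[(i)] $d=1$, and there is a set of positive measure on which every $q\in\cQ$ equals $0$ and every $r\in\cR$ equals $1$.
\item[(ii)] $d$ is arbitrary, $\cQ=\{q\}$, $\cR=\{r\}$, and $\|q(x)-r(x)\|=1$ on a set of positive measure.
\item[(iii)] $d=1$, $\cQ=\{q\}$, $\cR=\{r\}$, and $\omega_q,\omega_r$ are different pure states.
\end{enumerate}
\end{cor}

\begin{proof}
The conditions $\int_Bq\dm=0$ and $\int_B(1-r)\dm=0$ are preserved under weak$^*$ limits, so (i) implies \eqref{criterion}. Clearly (ii) implies \eqref{criterion}. In (iii), $q$ and $r$ are different indicator functions, so (ii) holds.
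\end{proof}

Parts (i) and (iii) answer the question on measurable sets in the Conclusion of \cite{BMMZ}. The hypotheses of \cite{MM} imply $\|q-r\|=1$ on an interval, so part (ii) contains the qualitative statement proved there.

\begin{ex}
Let $d=\nu=1$.

(a) Let $q(x)=\frac12\exp(-|\sin(x/2)|^{-\gamma})$ and $r=1-q$, where $\gamma>0$. These symbols are smooth, and take values in $(0,1)$ except at one point. Since $1-|q-r|=2q$, the two states are super-exponentially distinguishable if and only if $\gamma\ge1$.

(b) The ground state of the $XX$ model in the transverse field $h\in[-1,1]$ has the symbol $\one_{[\arccos h,\,2\pi-\arccos h]}$ \cite{BMMZ}. This depends injectively and continuously on $h$. Hence the hypotheses $h\in F_0$ and $h\in F_1$ are super-exponentially distinguishable for any two disjoint non-empty closed sets $F_0,F_1\subseteq[-1,1]$. No threshold separating $F_0$ from $F_1$ is needed.

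(c) The closures in \eqref{criterion} cannot be omitted. Let $\cQ=\{0\}$ and $\cR=\{\one_{\{x:\,\sin kx>0\}}:k\ge1\}$. Each pair is super-exponentially distinguishable. The two sets are not, since the constant $1/2$ belongs to $\overline{\cR}$.
\end{ex}

\begin{rem}
Gauge invariance can be removed by the standard doubling argument. Let $\gamma_1,\dots,\gamma_{2N}$ be the Majorana operators $a+a^*$ and $i(a-a^*)$ of the $N=dn^\nu$ modes in the cube. A general quasi-free state $\omega$, that is, an even state obeying Wick's rule, is determined there by the matrix $C_{kj}:=\frac12\omega(\gamma_j\gamma_k)$, and $0\le C\le I$. If $\omega$ is translation-invariant, then $C=M_n(c)$ for a $2d\times2d$ symbol $c$.

Take a second copy of the system, with Majorana operators $\gamma_j'$, and put $b_j:=(\gamma_j+i\gamma_j')/2$. In the product of two copies of $\omega$, the expectation of $b_jb_k$ is $0$ and that of $b_j^*b_k$ is $C_{kj}$. So the product is the gauge-invariant quasi-free state $\omega_C$ of the modes $b_j$. It follows that the local densities $\rho,\rho'$ of two general quasi-free states satisfy $(\Tr\rho\rho')^2=\Tr\rho_C\rho_{C'}$, and Lemma \ref{lemma:det} gives
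\[
2^{-N}e^{-L_n(c,c')/2}\le\Tr\rho\rho'\le e^{-L_n(c,c')/4}.
\]
By Lemmas \ref{lemma:general} and \ref{lemma:uniform}, Theorem \ref{thm:main} holds for all translation-invariant quasi-free states, with the symbols $c,c'$ in place of $q,r$.
\end{rem}

\section{The speed of decay on a chain}\label{sec:speed}

Throughout this section $\nu=1$. We take $d=1$, except in Section \ref{sec:two}.

\subsection{Empty versus filled modes}

For a measurable set $B\subseteq\bT$, let $\Omega_0^B$ be the set of all states on $\CAR(\ell^2(\bZ))$ such that $\omega(a(\varphi)^*a(\varphi))=0$ for every $\varphi\in L^2(B)$. Let $\Omega_1^B$ be the set of all states such that $\omega(a(\varphi)a(\varphi)^*)=0$ for every $\varphi\in L^2(B)$. These states need be neither quasi-free nor translation-invariant. Note that $\omega_q\in\Omega_0^B$ if and only if $q=0$ on $B$, and $\omega_r\in\Omega_1^B$ if and only if $r=1$ on $B$.

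\begin{thm}\label{thm:B}
If $0<m(B)<1$, then $\Lambda_n(\one_{B^c})/n\to+\infty$, and for every $n\ge1$,
\[
\Big|-\log\eps_n(\Omega_0^B,\Omega_1^B)-\tfrac12\Lambda_n(\one_{B^c})\Big|\le\frac{2n}{m(B^c)}.
\]
The same holds if $\Omega_0^B$ and $\Omega_1^B$ are replaced by $\{\omega_q:q|_B=0\}$ and $\{\omega_r:r|_B=1\}$.
\end{thm}

\begin{proof}
The limit follows from \eqref{szego}. Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $M_n(\one_{B^c})$, with eigenvalues $\lambda_k=\|\one_{B^c}e_k\|^2\in(0,1]$ in decreasing order. Let $\Pi_S$ be as in \eqref{Pi}, and put $\lambda_S:=\prod_{k\in S}\lambda_k$. Then $\lambda_S\lambda_{S^c}=D:=D_n(\one_{B^c})$ for every $S$.

As in \cite{BMMZ}, the test measures occupation numbers, but we weight the modes by their eigenvalues. Let $\omega\in\Omega_0^B$, and work in its GNS representation with cyclic vector $\xi$. We have $a(e_k)=a(\one_Be_k)+a(\one_{B^c}e_k)$. The first summand annihilates $\xi$, and all annihilation operators anti-commute. Hence
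\[
\omega(\Pi_S)\le\Big\|\prod_{k\in S}a(e_k)\,\xi\Big\|^2=\Big\|\prod_{k\in S}a(\one_{B^c}e_k)\,\xi\Big\|^2\le\lambda_S .
\]
The same argument with creation operators gives $\omega(\Pi_S)\le\lambda_{S^c}$ for $\omega\in\Omega_1^B$. Using the even projective test $T:=\sum_{S:\,\lambda_S\ge\lambda_{S^c}}\Pi_S$, we find
\begin{equation}\label{B upper}
\eps_n(\Omega_0^B,\Omega_1^B)\le\sum_S\min\{\lambda_S,\lambda_{S^c}\}\le2^nD^{1/2}.
\end{equation}

For the converse it suffices to consider the single pair $q:=\frac12\one_{B^c}$, $r:=1-q$. By \eqref{density}, $\rho_{Q_n}\ge2^{-n}\lambda_S\Pi_S$ and $\rho_{R_n}\ge2^{-n}\lambda_{S^c}\Pi_S$ for every $S$. So the two errors of any test add up to at least $2^{-n}\min\{\lambda_S,\lambda_{S^c}\}$. Let $S$ be the set of odd indices. Then $\log\lambda_S-\log\lambda_{S^c}$ is an alternating sum of terms of increasing modulus, so its modulus is at most $-\log\lambda_n$. Therefore
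\begin{equation}\label{B lower}
\eps_n(\{\omega_q\},\{\omega_r\})\ge2^{-n}(D\lambda_n)^{1/2}.
\end{equation}

It remains to bound $\lambda_n$, which is a standard Remez-type estimate. The vector $e_n$ is a polynomial in $e^{ix}$ of degree less than $n$ and of norm $1$. By Mahler's inequality \cite{Mahler}, the sum of the moduli of its coefficients is at most $2^{n-1}\exp\int\log|e_n|\dm$, and this sum is at least $1$. With $b:=m(B^c)$, Jensen's inequality on $B^c$ and on $B$ gives
\[
-2(n-1)\log2\le\int\log|e_n|^2\dm\le b\log\frac{\lambda_n}{b}+(1-b)\log\frac1{1-b}\le b\log\lambda_n+\log2 .
\]
Thus $-\log\lambda_n\le(2n\log2)/b$. Together with \eqref{B upper} and \eqref{B lower}, this proves both assertions.
\end{proof}

By \eqref{heine}, $D_n(\one_{B^c})$ is the probability that a Haar-random $n\times n$ unitary matrix has no eigenangle in $B$. For an arc of length $\ell\in(0,2\pi)$, which is the setting of \cite{BMMZ}, Widom's theorem \cite{Widom} gives $\Lambda_n(\one_{B^c})=-n^2\log\cos(\ell/4)+O(\log n)$. We will see next that the growth can be much slower for other sets.

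\subsection{The possible speeds for one mode per site}

For a bounded probability density $f$ with respect to $m$, the logarithmic energy is
\[
\cE(f):=-\iint\log|e^{ix}-e^{iy}|\,f(x)f(y)\dm(x)\dm(y)=\sum_{k\ge1}\frac{|\hat f(k)|^2}{k}.
\]
For a measurable function $w:\bT\to[0,1]$ and $t>0$, define the free energy
\begin{equation}\label{free energy}
\Psi_w(t):=\inf_f\Big\{t\,\cE(f)+\int f\log\frac fw\dm\Big\},
\end{equation}
where $f$ runs over the bounded probability densities, and the integrand is $0$ where $f=0$. Both terms are non-negative. The choice $f=w/\int w\dm$ shows that $\Psi_w$ is finite unless $w=0$ almost everywhere.

\begin{thm}\label{thm:speeds}
Let $d=\nu=1$.
\begin{enumerate}
\item[(i)] Let $\cQ,\cR$ be non-empty sets of symbols, excluding the case where one of them is $\{0\}$ and the other is $\{1\}$. Then
\[
\psi(t):=\inf_{q\in\cQ,\ r\in\cR}\Big\{\Psi_{(1+q-r)/2}(t)+\Psi_{(1-q+r)/2}(t)\Big\}
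\]
is a non-decreasing concave function from $(0,\infty)$ to $[0,\infty)$, and for every $n\ge1$,
\[
\tfrac18\,n\psi(n)-n\ \le\ -\log\eps_n(\Omega_{\cQ},\Omega_{\cR})\ \le\ n\psi(n)+4n .
\]
In particular, the decay is super-exponential if and only if $\psi$ is unbounded, and in that case $-\log\eps_n\asymp n\psi(n)$.
\item[(ii)] Conversely, let $\psi:(0,\infty)\to[0,\infty)$ be any unbounded non-decreasing concave function. Then there are pure states $\omega_q,\omega_r$ with invertible local densities such that $q=0$ and $r=1$ on a set of positive measure, and
\[
-\log\eps_n(\{\omega_q\},\{\omega_r\})\asymp n\psi(n).
\]
\end{enumerate}
\end{thm}

Since $\psi(n)\le n\psi(1)$ by concavity, the speed in (i) is $O(n^2)$. By (ii), the speeds $n\log\log n$, $n\log n$, $n^{3/2}$ and $n^2/\log n$ all occur. The first of these shows that no bound of the form $e^{-cn\log n}$ holds in Corollary \ref{cor:sets}.

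Both parts use the following estimate, proved in Lemma \ref{lemma:free energy} for every measurable $w:\bT\to[0,1]$:
\begin{equation}\label{comparison}
\tfrac12\,n\Psi_w(n)\le\Lambda_n(w)\le n\Psi_w(n)+n\log(2\pi).
\end{equation}
For (ii) we first construct a step function whose free energy has the required growth. We then replace it by an indicator function.

\begin{lemma}\label{lemma:weight}
Let $1\le t_1\le t_2\le\ldots\le+\infty$ with $t_j\to+\infty$. Put $I_0:=\bT\setminus(0,1]$ and $I_j:=(2^{-j},2^{1-j}]$ for $j\ge1$, and define
\[
w:=\one_{I_0}+\sum_{j\ge1}\exp(-2^{-j}t_j)\,\one_{I_j},\qquad\vartheta(t):=\sum_{j\ge1}4^{-j}\min\{t,t_j\}.
\]
Then for every $t>0$:
\begin{enumerate}
\item[(a)] $\Psi_w(t)\le\vartheta(t)+\log2$;
\item[(b)] $\Psi_v(t)\ge\vartheta(t)/(8\pi)^2$ for every measurable $v:\bT\to[0,1]$ such that $\int_{I_j}v\dm\le\int_{I_j}w\dm$ for all $j\ge1$.
\end{enumerate}
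\end{lemma}

\begin{proof}
(a) Let $k$ be the least index with $t_k\ge t$. Put $b:=2^{1-k}$ and $f:=1-\one_{(0,b]}+\one_{(-b,0]}$. The density $f$ is at most $2$, vanishes on $I_j$ for $j\ge k$, and equals $1$ on $I_j$ for $1\le j<k$. Hence
\[
\int f\log\frac fw\dm\le\log2+\sum_{1\le j<k}4^{-j}t_j .
\]
For $l\ge1$ we have $|\hat f(l)|=(1-\cos lb)/(\pi l)$. Using $1-\cos lb\le lb$, we get
\[
\cE(f)\le\frac b{\pi^2}\sum_{l\ge1}\frac{1-\cos lb}{l^2}=\frac b{\pi^2}\Big(\frac{\pi b}2-\frac{b^2}4\Big)\le\frac{b^2}{2\pi}\le4^{-k}.
\]
The two estimates give (a).

(b) Let $u_j$ be the symmetric tent function of height $1$ with base $I_j$. Then $\int u_j\dm=2^{-j}/(4\pi)$, and $[u_j]^2\le\|u_j\|_2\|u_j'\|_2=1/(\sqrt3\pi)\le1$, with $[\,\cdot\,]^2$ as in \eqref{strong}. Fix $K\ge1$, and put
\[
h_j:=2^{-j}\min\{t,t_j\},\qquad\phi:=\frac1{8\pi}\sum_{j=1}^Kh_ju_j,\qquad\vartheta_K:=\sum_{j=1}^K2^{-j}h_j .
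\]
For real Lipschitz functions, Parseval's identity gives
\[
[\phi]^2=\frac12\iint\frac{(\phi(x)-\phi(y))^2}{|e^{ix}-e^{iy}|^2}\dm(x)\dm(y).
\]
The $u_j$ are non-negative and $u_ju_l=0$ for $j\ne l$, so the cross terms in this integral are non-positive. Hence
\[
[\phi]^2\le\frac1{(8\pi)^2}\sum_{j=1}^Kh_j^2\le\frac{t\,\vartheta_K}{(8\pi)^2},\qquad\text{while}\qquad\hat\phi(0)=\frac{2\vartheta_K}{(8\pi)^2}.
\]

We have $\phi\le2^{-j}t_j$ on $I_j$ for $j\ge1$, and $\phi=0$ on $I_0$. The assumption on $v$ therefore gives $\int ve^\phi\dm\le1$. For every bounded probability density $f$, Jensen's inequality now yields
\[
\int f\log\frac fv\dm\ge\int f\phi\dm\ge\hat\phi(0)-2\sum_{k\ge1}|\hat f(k)||\hat\phi(k)|\ge\hat\phi(0)-t\,\cE(f)-\frac{[\phi]^2}{t}.
\]
Thus $\Psi_v(t)\ge\vartheta_K/(8\pi)^2$. Letting $K\to\infty$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speeds}]
(i) Outside the excluded case there is a pair for which neither of $w_\pm:=(1\pm(q-r))/2$ vanishes almost everywhere, so $\psi$ is finite. It is an infimum of affine functions with non-negative coefficients, and hence is non-negative, non-decreasing and concave. By \eqref{Ln}, every pair satisfies $L_n(q,r)=\Lambda_n(w_+)+\Lambda_n(w_-)-2n\log2$. So \eqref{comparison} gives
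\[
\tfrac12n\psi(n)-2n\log2\le L_n(\cQ,\cR)\le n\psi(n)+2n\log\pi .
\]
Insert this into \eqref{two-sided}, and use $\log2<1$ and $2\log(2\pi)<4$.

(ii) \emph{The step function.} The right derivative $\psi'$ is positive and non-increasing. After multiplying $\psi$ by a constant, we may assume that $\psi'(1)=1$. Put
\[
t_j:=\sup\{s\ge1:\psi'(s)>4^{-j}\},\qquad j\ge1.
\]
These numbers satisfy the assumptions of Lemma \ref{lemma:weight}; let $w$ and $\vartheta$ be as defined there. For $t\ge1$,
\[
\vartheta(t)-\vartheta(1)=\int_1^t\sum_{j\ge1:\ 4^{-j}<\psi'(s)}4^{-j}\,\mathrm ds ,
\]
and the integrand lies between $\frac13\psi'(s)$ and $\frac43\psi'(s)$. Therefore $\vartheta(n)\asymp\psi(n)$. In particular, we can choose integers $n_1<n_2<\ldots$ with $\vartheta(n_k)\ge k+1$.

\emph{The indicator function.} By Lyapunov's theorem \cite[Theorem 5.5]{Rudin}, a non-atomic measure with values in a finite-dimensional space has convex range. Apply it to $A\mapsto\big(\int_Ae^{-ilx}\dm\big)_{|l|<n_k}$ on the measurable subsets of $I_j$. Since $2^{-k}w$ is a constant in $[0,1]$ on $I_j$, for all $j\ge0$ and $k\ge1$ we obtain a set $E_{k,j}\subseteq I_j$ such that
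\[
\int_{E_{k,j}}e^{-ilx}\dm=2^{-k}\int_{I_j}w(x)e^{-ilx}\dm,\qquad|l|<n_k .
\]
Put $E_k:=\bigcup_jE_{k,j}$ and $E:=\bigcup_kE_k$. The case $l=0$ shows that $m(E)>0$ and $m(E\cap I_j)\le\int_{I_j}w\dm$. By Lemma \ref{lemma:weight}(b) and \eqref{comparison},
\[
\Lambda_n(\one_E)\ge\frac{n\vartheta(n)}{2(8\pi)^2}.
\]
If $n_{k-1}<n\le n_k$, then $M_n(\one_E)\ge M_n(\one_{E_k})=2^{-k}M_n(w)$, and $k\le\vartheta(n)$. By Lemma \ref{lemma:weight}(a) and \eqref{comparison},
\[
\Lambda_n(\one_E)\le\Lambda_n(w)+nk\log2\le2n\vartheta(n)+n\log(4\pi).
\]
Hence $\Lambda_n(\one_E)\asymp n\psi(n)$. In particular, $m(E^c)>0$.

\emph{The states.} Split $E$ into disjoint sets $E',E''$ of positive measure, and put $q:=\one_{E'}$ and $r:=1-\one_{E''}$. These are non-constant indicator functions, so the two states are pure and have invertible local densities. On $E^c$ we have $q=0$ and $r=1$. Moreover, $1+q-r=\one_E$ and $1\le1-q+r\le2$. Thus $L_n(q,r)=\Lambda_n(\one_E)+O(n)$, and the assertion follows from \eqref{two-sided}, since $\psi(n)\to\infty$.
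\end{proof}

\subsection{Two modes per site}\label{sec:two}

The limit $O(n^2)$ on the speed fails already for two modes per site, even for analytic symbols.

\begin{thm}\label{thm:two}
Let $\nu=1$ and $d=2$, and let $(\delta_n)_{n\ge1}$ be any sequence of positive numbers. There are pure states $\omega_q,\omega_r$, with real-analytic symbols and invertible local densities, such that $\eps_n(\{\omega_q\},\{\omega_r\})\le\delta_n$ for every $n$.
\end{thm}

\begin{proof}
Choose $c_k>0$ decreasing so fast that $g(z):=\sum_{k\ge1}c_kz^k$ is entire and $\sum_{k\ge n}c_k^2\le\delta_n/2$ for all $n$. Since $g$ is entire and not a polynomial, it is not rational. Let $r(x)$ be the projection onto the line spanned by $(1,g(e^{ix}))\in\bC^2$, and let $q:=I-r$. Both symbols are real-analytic and projection-valued.

An element of $\hil_n$ is a pair $p=(p_1,p_2)$ of polynomials in $z=e^{ix}$ of degree less than $n$, and
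\[
\langle p,Q_np\rangle=\int\frac{|p_2-gp_1|^2}{1+|g|^2}\dm,\qquad\langle p,R_np\rangle=\int\frac{|\bar p_1+g\bar p_2|^2}{1+|g|^2}\dm .
\]
On the unit circle, $z^{n-1}\bar p_1$ and $z^{n-1}\bar p_2$ are also polynomials in $z$. If either integral vanished for some $p\ne0$, then $g$ would be rational. Hence $Q_n$ and $R_n=I-Q_n$ are positive definite, and all local densities are invertible.

Now take $p:=(1,\sum_{k<n}c_kz^k)$, which has norm at least $1$, and let $e:=p/\|p\|$. Both errors of the test $T:=a(e)a(e)^*$ are equal to $\langle e,Q_ne\rangle$, which is at most $\sum_{k\ge n}c_k^2\le\delta_n/2$.
\end{proof}

By the Jordan--Wigner transformation, there is thus no bound on the speed for translation-invariant states with invertible local densities on the spin chain with single-site space $\bC^4$.

\section{Conclusion}

For translation-invariant fermionic quasi-free states, super-exponential distinguishability depends only on the difference of the symbols, and is equivalent to the divergence of a logarithmic integral. For composite hypotheses, the integral has to diverge on the weak$^*$ closures. On the chain with one mode per site, apart from the trivial case, the super-exponential speeds are, up to constant factors, exactly the sequences $n\psi(n)$ with $\psi$ unbounded, non-decreasing and concave.

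Two questions remain. Theorem \ref{thm:B} gives the leading term of $\log\eps_n$ exactly, whereas Theorem \ref{thm:speeds} gives it only up to a factor $8$; we do not know an exact formula valid for all symbols and all speeds. Also, the bounds \eqref{two-sided} hold in every lattice dimension, but our classification of the speeds relies on Heine's formula, and we have not obtained its analogue for $\nu\ge2$.

\appendix
\section{Toeplitz determinants and the free energy}\label{sec:app}

\begin{lemma}\label{lemma:free energy}
For every measurable $w:\bT\to[0,1]$ and every $n\ge1$, the function $\Psi_w$ of \eqref{free energy} satisfies
\[
\tfrac12\,n\Psi_w(n)\le\Lambda_n(w)\le n\Psi_w(n)+n\log(2\pi).
\]
\end{lemma}

\begin{proof}
If $w=0$ almost everywhere, then all three expressions are $+\infty$. So assume that this is not the case; then $D_n(w)>0$.

\emph{Upper bound.} Let $f$ be a bounded probability density with $\int f\log(f/w)\dm<\infty$. Divide $\bT$ into arcs $A_1,\dots,A_n$ with $\int_{A_k}f\dm=1/n$. Let $X_1,\dots,X_n$ be independent random points with densities $f_k:=nf\one_{A_k}$. The integrand in \eqref{heine} is symmetric, and the $n!$ permuted copies of $A_1\times\dots\times A_n$ are disjoint. Hence
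\[
D_n(w)\ge\mathbb E\Big[\prod_{j\ne k}|e^{iX_j}-e^{iX_k}|\ \prod_k\frac{w(X_k)}{f_k(X_k)}\Big].
\]
Since $\sum_kf_k=nf$, Jensen's inequality gives
\[
\Lambda_n(w)\le n^2\cE(f)-\sum_k\cE(f_k)+n\log n+n\int f\log\frac fw\dm .
\]
If $\ell_k$ is the length of $A_k$, then $\cE(f_k)\ge-\log\ell_k$. As $\sum_k\ell_k=2\pi$, concavity of the logarithm gives $\sum_k\cE(f_k)\ge n\log(n/2\pi)$. Taking the infimum over $f$ proves the upper bound.

\emph{Lower bound.} Let $\mathbb P_0$ be the probability measure on $\bT^n$ with density $\frac1{n!}\prod_{j<k}|e^{ix_j}-e^{ix_k}|^2$, and let
\[
\mathrm d\mathbb P:=D_n(w)^{-1}\prod_kw(x_k)\,\mathrm d\mathbb P_0 .
\]
By \eqref{heine}, $\mathbb P$ is a symmetric probability measure. Let $f$ be the density of its one-point marginal. It is bounded by a constant multiple of $w$, so $f$ and $f\log w$ are bounded. The relative entropy $H$ of $\mathbb P$ with respect to $\mathbb P_0$ satisfies
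\begin{equation}\label{entropy}
\Lambda_n(w)=H+n\int f\log\frac1w\dm .
\end{equation}
For every bounded real function $\phi$, the Gibbs variational inequality and \eqref{heine} give
\[
H\ge n\int f\phi\dm-\log D_n(e^\phi).
\]

We make two choices of $\phi$. First let $\hat\phi(k)=n\hat f(k)/|k|$ for $0<|k|\le K$, and $\hat\phi(k)=0$ otherwise. By \eqref{strong}, $H\ge n^2\sum_{k=1}^K|\hat f(k)|^2/k$, and letting $K\to\infty$ gives $H\ge n^2\cE(f)$. Next let $\phi=\log(f+\delta)$. Fischer's inequality gives $D_n(f+\delta)\le(1+\delta)^n$, and letting $\delta\downarrow0$ gives $H\ge n\int f\log f\dm$.

Insert the average of these two bounds into \eqref{entropy}. Since $\log(1/w)\ge0$, we obtain
\[
\Lambda_n(w)\ge\frac n2\Big(n\,\cE(f)+\int f\log\frac fw\dm\Big)\ge\frac n2\,\Psi_w(n).\qedhere
\]
\end{proof}

\end{document}
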